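\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\convd}{\stackrel{\mathrm{d}}{\longrightarrow}}
\newcommand{\convp}{\stackrel{\mathbb{P}}{\longrightarrow}}

\begin{document}
\title{Runs estimators of cluster functionals for regularly varying time series: an elementary proof of the central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cissokho and Kulik showed that runs estimators of cluster indices are asymptotically normal, with the variance of the blocks estimators. We give a short proof that needs no empirical process theory. The order statistic used as a threshold is handled by second moments and a counting inequality. As a by-product, the random entropy assumption is removed from the theorem.
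\end{abstract}

\section{Introduction}
Large values of a stationary, regularly varying time series $X=\{X_j,j\in\Z\}$ may arrive in clusters. A \emph{cluster index} is a number of the form
\[
\nu^*(H)=\lim_{n\to\infty}\frac{\E[H((X_1,\dots,X_{r_n})/u_n)]}{r_n\pr(|X_0|>u_n)}\;,
\]
where $H$ is a shift-invariant functional, $u_n$ is a high threshold and $r_n$ is a block size. The choice $H(x)=\ind{\sup_j|x_j|>1}$ gives the extremal index. Other choices give the cluster size distribution and the stop-loss, large deviation and ruin indices.

Estimators of $\nu^*(H)$ built from disjoint blocks are treated in \cite{DR10} and \cite[Chapter 10]{KS20}, and those built from sliding blocks in \cite{DN21,CK21}. The difference between the two is expanded in \cite{ChK23}. A \emph{runs estimator} instead marks one exceedance in each cluster and evaluates $H$ on a window around it. For the extremal index it was proposed in \cite{Hsi93}, and its asymptotic normality was obtained in \cite{WN98}; see also \cite{DN21}. Cissokho and Kulik \cite[Theorem 3.5]{CK22} established the central limit theorem for a general $H$, with $u_n$ replaced by the $(k_n+1)$th largest of $|X_1|,\dots,|X_n|$.

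The main difficulty is that this threshold is random. The usual remedy is to prove weak convergence of a process indexed by the threshold, which calls for an ordering or entropy condition; see \cite{DK20,DN21,CK21}. The proof in \cite{CK22}, which is the only one we know of, takes this route. It checks the conditions of \cite[Theorem 2.11.1]{VW96} by a case analysis based on monotonicity in the threshold, assumes a bound on the random entropy, and ends with Vervaat's lemma.

We prove the theorem without a functional limit theorem. The idea is that only about $\sqrt{k_n}$ observations lie in the range where the order statistic is likely to fall. If one of them, drawn at random, is used as the threshold in place of $u_n$, then the resulting error is small by a variance bound. A leave-one-window-out computation shows that this error cannot concentrate on the event that the chosen observation has rank exactly $k_n+1$. So the error is small at the order statistic too. This is Proposition~\ref{prop:random}. It needs neither entropy nor monotonicity, and the rest of the proof is one application of Lindeberg's theorem. No result of \cite{CK22} is used.

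Removing a neighbourhood of each summand is the device of \cite{Che75}. Using it with a bounded monotone test function is the concentration inequality approach in Stein's method; see \cite[Section 3]{CS04}. For sample quantiles, a way around uniform estimates was found in \cite{Gho71}, but it relies on monotonicity. We have not seen Proposition~\ref{prop:random} elsewhere. The moment bounds and the blocking argument at a deterministic threshold are standard, and versions of them appear in \cite{DR10,DN21,CK22}.

Section~\ref{sec:prel} sets up the notation. The theorem is stated in Section~\ref{sec:clt} and proved in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prel}
The framework is that of \cite{CK22}; background can be found in \cite[Chapters 5 and 6]{KS20}.

\subsection{Notation}
Fix a norm $|\cdot|$ on $\R^d$. For $x\in(\R^d)^\Z$ put $x^*=\sup_j|x_j|$, $\mathcal{E}(x)=\sum_j\ind{|x_j|>1}$ and $(Bx)_j=x_{j-1}$. The space $\ell_0$ of sequences vanishing at infinity carries the norm $x^*$, and $\ell_1$ carries the norm $\sum_j|x_j|$. Finite vectors are padded with zeros.

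The integers $k=k_n$, $r=r_n$ and the thresholds $u=u_n$ satisfy, with $p=p_n=\pr(|X_0|>u)$,
\begin{equation}\label{eq:R}
k=np\;,\qquad u,r,k\to\infty\;,\qquad r/n\to0\;,\qquad rp\to0\;.\tag{$\mathcal{R}$}
\end{equation}
We write
\[
V_i=|X_i|/u\;,\qquad W_i=(X_{i+h}/u)_{|h|\le r}\;.
\]
Thus the window $W_i$ has $X_i/u$ at position $0$.

\subsection{Tail and spectral tail process}
Let $X$ be stationary and regularly varying with index $\alpha>0$. Given $|X_0|>t$, the finite-dimensional distributions of $X/t$ converge, as $t\to\infty$, to those of the tail process $Y$. We have $\pr(|Y_0|>y)=y^{-\alpha}$ for $y\ge1$, and $\Theta=Y/|Y_0|$ is independent of $|Y_0|$ \cite[Theorems 2.1 and 3.1]{BS09}. In particular, $\pr(|Y_h|=1)=0$ for every $h$. The time change formula \cite[Lemma 2.2]{PS18} states that for measurable $\Phi\ge0$ and $h\in\Z$,
\begin{equation}\label{eq:tc}
\E[\Phi(B^hY)\ind{|Y_{-h}|>1}]=\E[\Phi(Y)\ind{|Y_h|>1}]\;.
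\end{equation}

\subsection{Classes of functions}
Our functionals $H$ are bounded, Borel, shift-invariant, and continuous at almost every realization of $Y$. They are defined on a space $\ell$, and there are two cases.
\begin{itemize}
\item Class $\mathcal{A}$: here $\ell=\ell_0$ and $H$ vanishes in a neighbourhood of zero.
\item Class $\mathcal{B}$: here $\ell=\ell_1$ and $H=\ind{K>1}$, with $K$ shift-invariant, Lipschitz on $\ell_1$ and such that $K(0)=0$.
\end{itemize}
Almost sure continuity is part of the definition of both classes in \cite[Section 2.2]{CK22}. We ask for it only in the norm of $\ell$. In the second case it holds whenever $\pr(K(Y)=1)=0$, for example when $K$ is $1$-homogeneous.

\subsection{Anchoring maps}
Throughout, $A$ is one of the maps
\[
A^{(0)}(x)=\inf\{j:|x_j|=x^*\}\;,\quad A^{(1)}(x)=\inf\{j:|x_j|>1\}\;,\quad A^{(2)}(x)=\sup\{j:|x_j|>1\}\;.
\]
If $x\in\ell_0$ and $x^*>1$, each of them selects one exceedance of the level $1$, and the choice depends only on the positions and sizes of the exceedances. Also, $A(Bx)=A(x)+1$. Put
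\[
e(x)=\ind{|x_0|>1}\;,\qquad H^A(x)=H(x)\ind{A(x)=0}\,e(x)\;.
\]
For a functional $F$ that vanishes on $\{|x_0|\le1\}$, let $\overline F(x)=\sum_{h\in\Z}F(B^hx)$. Then
\begin{equation}\label{eq:bar}
\overline e=\mathcal{E}\;,\qquad \overline{H^A}=H\ind{x^*>1}\quad\text{for all three maps }A\;.
\end{equation}

\subsection{Cluster measure and cluster indices}
Suppose that $Y\in\ell$ almost surely, as will follow from Lemma~\ref{lem:cond}. The cluster measure is
\[
\nu^*=\int_0^\infty\E[\delta_{t\Theta}\ind{A^{(0)}(\Theta)=0}]\,\alpha t^{-\alpha-1}\,\mathrm{d}t\;.
\]
It satisfies $\nu^*(H(\cdot/s))=s^{-\alpha}\nu^*(H)$. Its restriction to $\{x^*>1\}$ is $\pr(Y\in\cdot\,,A^{(0)}(Y)=0)$, which is the normalization of \cite[(2.5) and (2.7)]{CK22}. If $F\ge0$ vanishes on $\{|x_0|\le1\}$, then \eqref{eq:tc} gives
\begin{equation}\label{eq:palm}
\nu^*(\overline F)=\sum_h\E[F(B^hY)\ind{A^{(0)}(B^hY)=h}]=\sum_h\E[F(Y)\ind{A^{(0)}(Y)=h}]=\E[F(Y)]\;.
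\end{equation}
By linearity this extends to signed $F$ with $\E|F(Y)|<\infty$.

\subsection{Anticlustering and small jumps}
\begin{definition}
The anticlustering condition requires that, for all $s,t>0$,
\begin{equation}\label{eq:S}
\lim_{m\to\infty}\limsup_{n\to\infty}\frac1p\sum_{h=m}^{r}\pr(V_0>s,V_h>t)=0\;.\tag{$\mathcal{S}$}
\end{equation}
Small jumps are asymptotically negligible if, for all $\eta>0$,
\begin{equation}\label{eq:AN}
\lim_{\epsilon\to0}\limsup_{n\to\infty}\frac1{rp}\,\pr\Big(\sum_{j=1}^rV_j\ind{V_j\le\epsilon}>\eta\Big)=0\;.\tag{ANSJB}
\end{equation}
\end{definition}

\section{Central limit theorem for runs estimators}\label{sec:clt}

\subsection{Runs estimator}
Let $\psi$ be the $(k+1)$th largest of $V_1,\dots,V_n$, so that $u\psi$ is the order statistic $|X|_{(n:n-k)}$. The runs estimator is
\[
\widehat\xi_n(H^A)=\frac1k\sum_{i=1}^nH^A(W_i/\psi)\;.
\]
It is computed from $X_{1-r},\dots,X_{n+r}$ and does not involve $u$. Its value on the event $\{\psi=0\}$, whose probability tends to zero, is immaterial. Ties among the $V_i$ are allowed.

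\subsection{Mixing assumptions}
Let $\beta_h$ be the total variation distance (supremum over events) between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge h}$ and the product of their laws. We assume that
\begin{equation}\label{eq:mix}
\frac nr\,\beta_r\to0\;,\qquad \frac1p\sum_{h>r}\beta_h\to0\;.
\end{equation}

\subsection{Central limit theorem}
For $F\in L^2(\nu^*)$, write $\mathbb{G}(F)$ for a centered normal variable with variance $\nu^*(F^2)$.

\begin{theorem}\label{thm:main}
Suppose that the stationary, regularly varying series $X$ satisfies \eqref{eq:R}, \eqref{eq:S} and \eqref{eq:mix}, and that $r/\sqrt k\to0$. Let $H\in\mathcal{A}$, or let $H\in\mathcal{B}$ and assume \eqref{eq:AN}. Let $A\in\{A^{(0)},A^{(1)},A^{(2)}\}$ and suppose that, for some $0<s_0<1<t_0<\infty$,
\begin{subequations}
\begin{align}
\sqrt k\sup_{s\in[s_0,t_0]}\big|p^{-1}\pr(V_0>s)-s^{-\alpha}\big|&\to0\;,\label{eq:bias-a}\\
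\sqrt k\sup_{s\in[s_0,t_0]}\big|p^{-1}\E[H^A(W_0/s)]-s^{-\alpha}\nu^*(H)\big|&\to0\;.\label{eq:bias-b}
\end{align}
\end{subequations}
Then
\begin{equation}\label{eq:clt}
\sqrt k\,\big\{\widehat\xi_n(H^A)-\nu^*(H)\big\}\convd\mathbb{G}\big(H\ind{x^*>1}-\nu^*(H)\mathcal{E}\big)\;.
\end{equation}
If $H\ge0$, or if $H$ vanishes on $\{x^*\le1\}$, the limit is $\mathbb{G}(H-\nu^*(H)\mathcal{E})$.
\end{theorem}

\subsubsection{Comments on the conditions}
This is \cite[Theorem 3.5]{CK22} with fewer hypotheses. The random entropy condition (Assumption 3.4 there) is dropped, as is the third of the mixing rates in their condition $\beta'(r_n)$. The bias condition is needed only for the map $A$ in use. For example, the cluster size distribution and the stop-loss index can now be paired with $A^{(1)}$ and $A^{(2)}$, cases in which \cite[Section 5.8]{CK22} does not verify the entropy condition.

In \cite[Section 3.4]{CK22} the functional takes values in $\R_+$, so the last sentence of the theorem gives the limit stated there. For a general signed $H$ the indicator in \eqref{eq:clt} cannot be omitted. To see this, take $H(x)=\phi(x^*)$, where $\phi\not\equiv0$ is Lipschitz, is supported in $[1/2,1]$ and satisfies $\int\phi(t)t^{-\alpha-1}\mathrm{d}t=0$. The estimator and $\nu^*(H)$ are then both zero, whereas $\nu^*(H^2)>0$.

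\section{Proofs}\label{sec:proofs}
Sections~\ref{sec:mixing}--\ref{sec:cov} lead to the central limit theorem at the threshold $u$. Section~\ref{sec:random} treats the order statistic, and Section~\ref{sec:end} combines the two. The assumptions of Theorem~\ref{thm:main} are in force, $n$ is large, and $C$ denotes constants that do not depend on $n$. We use freely that $\pr(V_0>s)=O(p)$ for fixed $s>0$ and that
\[
n\beta_r=o(r)\;,\qquad r=o(\sqrt k)\;.
\]

\subsection{Mixing}\label{sec:mixing}
Two variables that are bounded by $1$ and depend on stretches of $X$ at distance $h$ have covariance at most $2\beta_h$ in absolute value. By induction, the joint law of $m$ stretches at distances at least $r$ is within $(m-1)\beta_r$ of the product law. Apply this to $(X_i)_{i<j-r}$, $X_j$ and $(X_i)_{i>j+r}$, and then to the outer two alone. We obtain:
\begin{itemize}
\item[(D)] If $\Phi$ is a function of $V_j$ and $(X_i)_{|i-j|>r}$ with $|\Phi|\le1$, then replacing $V_j$ by an independent copy changes $\E[\Phi]$ by at most $6\beta_r$.
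\end{itemize}
Next, $\pr(V_0>s,V_h>t)\le Cp^2+\beta_h$. Hence \eqref{eq:R}, \eqref{eq:mix} and stationarity extend \eqref{eq:S} to
\begin{equation}\label{eq:S4}
\lim_{m\to\infty}\limsup_{n\to\infty}\frac1p\sum_{m<|h|\le4r}\pr(V_0>s,V_h>t)=0\;.
\end{equation}
Put $L=\sum_{|h|\le3r}\ind{V_h>s_0}$.

\begin{lemma}\label{lem:var}
Let $\zeta_i=f_n(W_i)$ satisfy $|\zeta_i|\le c\ind{V_i>s_0}$. Then
\begin{equation}\label{eq:covsum}
\sum_{h\in\Z}\big|\cov(\zeta_0,\zeta_h)-\E[\zeta_0\zeta_h]\ind{|h|\le3r}\big|=o(p)\;.
\end{equation}
Moreover, for all finite $T\subset\Z$,
\begin{equation}\label{eq:var}
\E[|\zeta_0|L]\le Cp\;,\qquad\var\Big(\sum_{i\in T}\zeta_i\Big)\le Cp\,|T|\;,
\end{equation}
where $C$ depends on $f_n$ only through $c$. If $\E|\zeta_0|=o(p)$, then \eqref{eq:var} holds with $o(p)$ in place of $Cp$.
\end{lemma}
\begin{proof}
The sum in \eqref{eq:covsum} is at most $Crp^2+C\sum_{h>3r}\beta_{h-2r}=o(p)$. Therefore the variance is at most $|T|\{c\,\E[|\zeta_0|L]+o(p)\}$. For every $m$,
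\[
\E[|\zeta_0|L]\le(2m+1)\E|\zeta_0|+c\sum_{m<|h|\le3r}\pr(V_0>s_0,V_h>s_0)\;,
\]
and the remaining claims follow from \eqref{eq:S4}.
\end{proof}

\subsection{Conditional convergence}\label{sec:cond}
Write $\pr_n$ and $\E_n$ for probability and expectation given $V_0>1$, and let $\mathbb{X}_n=(X_h/u)_{|h|\le4r}$. For $\ell=\ell_0$ the next lemma is well known; cf.\ \cite[Theorem 6.1.4]{KS20}.

\begin{lemma}\label{lem:cond}
We have $Y\in\ell$ almost surely and, under $\pr_n$, $\mathbb{X}_n\convd Y$ in $\ell$.
\end{lemma}
\begin{proof}
It suffices to show that for every $\eta>0$, in the norm of $\ell$,
\begin{equation}\label{eq:tails}
\lim_{m\to\infty}\limsup_{n\to\infty}\pr_n\big(\|(X_h/u)_{m<|h|\le4r}\|>\eta\big)=0\;.
\end{equation}
Indeed, finite-dimensional convergence and the portmanteau theorem transfer this bound to the tails of $Y$. Thus $Y\in\ell$, and the convergence follows by truncation.

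For $\ell_0$, \eqref{eq:tails} follows from \eqref{eq:S4} by a union bound. For $\ell_1$, fix $\epsilon>0$ and let
\[
\Omega_i=\Big\{\sum_{|j-i|\le4r}V_j\ind{V_j\le\epsilon}>\eta\Big\}\;,\qquad\Omega=\Omega_1\cup\dots\cup\Omega_r\;.
\]
By the case of $\ell_0$, the left-hand side of \eqref{eq:tails} is at most $\limsup_n\pr_n(\Omega_0)$. Stationarity, the Cauchy--Schwarz inequality and \eqref{eq:var} give
\[
rp\,\pr_n(\Omega_0)\le\E\Big[\mathbf{1}_\Omega\sum_{i=1}^r\ind{V_i>1}\Big]\le\{Crp\,\pr(\Omega)\}^{1/2}\;.
\]
Since $\Omega$ involves $9r$ consecutive observations, $\pr(\Omega)\le9\,\pr(\sum_{j=1}^rV_j\ind{V_j\le\epsilon}>\eta/9)$. By \eqref{eq:AN}, $\limsup_n\pr_n(\Omega_0)\to0$ as $\epsilon\to0$.
\end{proof}

By Skorokhod's representation we can couple $\mathbb{X}_n$, with its law under $\pr_n$, and $Y$ so that $\mathbb{X}_n\to Y$ in $\ell$ almost surely. The windows $W_h$, $|h|\le3r$, are functions of $\mathbb{X}_n$. In this coupling, almost surely:
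\begin{itemize}
\item[(a)] For fixed $h$ we have $W_h\to B^{-h}Y$ in $\ell$, and hence $H(W_h)\to H(Y)$.
\item[(b)] The exceedance set $\{h:|Y_h|>1\}$ is finite, and all sequences close enough to $Y$ have the same exceedance set. This is because $Y_h\to0$ and no $|Y_h|$ equals $1$.
\end{itemize}

\subsection{Limiting covariances and the deterministic threshold}\label{sec:cov}
Let $\mathcal{F}$ be the linear span of $e$, $H^A$, $H^{A^{(1)}}$ and $1^{A^{(1)}}$, where $1$ is the constant functional.

\begin{lemma}\label{lem:cov}
For $F_1,F_2\in\mathcal{F}$,
\[
\Gamma_n(F_1,F_2):=\frac1p\sum_{|h|\le3r}\E[F_1(W_0)F_2(W_h)]\to\nu^*(\overline F_1\overline F_2)\;,\qquad\frac1p\,\E[F_1(W_0)]\to\nu^*(\overline F_1)\;,
\]
and the limits are finite.
\end{lemma}
\begin{proof}
Let $\Sigma(F)=\sum_{|h|\le3r}F(W_h)$, so that $\Gamma_n(F_1,F_2)=\E_n[F_1(W_0)\Sigma(F_2)]$. Work in the coupling. By (b), $\mathbb{X}_n$ eventually has the same exceedance set as $Y$, and the window around any one exceedance contains all the others. So exactly one exceedance is the anchor of its own window. By (a) and \eqref{eq:bar}, $\Sigma(F)\to\overline F(Y)$ almost surely for every $F\in\mathcal{F}$. The convergence also holds in $L^1$, because $|\Sigma(F)|\le CL$ and \eqref{eq:S4} makes $L$ uniformly integrable under $\pr_n$.

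The functional $F_1$ may be discontinuous at $Y$, since the maximum of $Y$ may be attained twice. Let $F_1'$ be obtained from $F_1$ by replacing $A$ with $A^{(1)}$. Then $F_1'(W_0)\to F_1'(Y)$ by (a) and (b), and $\overline{F_1'}=\overline F_1$. Stationarity makes $\Gamma_n$ symmetric, so
\[
\Gamma_n(F_1,F_2)=\E_n[F_1'(W_0)\Sigma(F_2)]+\E_n[F_2(W_0)\Sigma(F_1-F_1')]\to\E[F_1'(Y)\overline F_2(Y)]\;.
\]
By \eqref{eq:palm}, applied to $F_1'\overline F_2$, the limit equals $\nu^*(\overline F_1\overline F_2)$. For the second claim take $F_2=1^{A^{(1)}}$, for which $\Sigma(F_2)\to1$ in $L^1$.
\end{proof}

\begin{proposition}\label{prop:fixed}
For $F\in\mathcal{F}$ we have $k^{-1/2}\sum_{i=1}^n\{F(W_i)-\E[F(W_0)]\}\convd\mathbb{G}(\overline F)$.
\end{proposition}
\begin{proof}
Choose integers $a=a_n$ with $r=o(a)$ and $a=o(\sqrt k)$. Place $m=\lfloor n/(a+3r)\rfloor$ blocks of length $a$ in $\{1,\dots,n\}$, separated by gaps of length $3r$. There remain $o(n)$ indices, and by \eqref{eq:var} their sum has variance $o(k)$. Since $m\beta_r\to0$, the block sums can be taken to be independent. Each is bounded by $Ca=o(\sqrt k)$. By Lemma~\ref{lem:var}, each has variance
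\[
\sum_{|h|<a}(a-|h|)\cov(F(W_0),F(W_h))=ap\,\Gamma_n(F,F)+O(rp)+o(ap)\;.
\]
As $map\sim k$, the result follows from Lemma~\ref{lem:cov} and Lindeberg's theorem.
\end{proof}

\subsection{The random threshold}\label{sec:random}
Fix $M>0$ and put
\[
s_\pm=(1\mp M/\sqrt k)^{-1/\alpha}\;,\quad I=(s_-,s_+]\;,\quad N(s)=\sum_{i=1}^n\ind{V_i>s}\;,\quad\kappa=\sum_{i=1}^n\ind{V_i\in I}\;.
\]
By \eqref{eq:bias-a}, $\E[N(s_\pm)]=k\mp M\sqrt k+o(\sqrt k)$. By Lemma~\ref{lem:var}, $\var(\kappa)=o(k)$, and $\var(N(s_\pm))\le Ck$ with $C$ independent of $M$. Since $\psi\in I$ if and only if $N(s_+)\le k<N(s_-)$, we obtain
\begin{equation}\label{eq:loc}
\limsup_{n\to\infty}\pr(\psi\notin I)\le C/M^2\;,\qquad\kappa/\sqrt k\to2M\ \text{ in }L^2\;.
\end{equation}
Let $q(s)=\pr(V_0\ge s)$. Comparing each $s\in I$ with $s_+$, we also get
\begin{equation}\label{eq:Delta}
\Delta:=\sup_{s\in I}\Big|\sum_{j=1}^n\big(\ind{V_j\ge s}-q(s)\big)\Big|\le|N(s_+)-\E[N(s_+)]|+\kappa+\E[\kappa]\;,
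\end{equation}
so that $\E[\Delta^2]=O(k)$.

\begin{proposition}\label{prop:random}
Let $\zeta_i(s)=f_n(s,W_i)$ with $f_n$ Borel, and let $\omega_i=\sup_{s\in I}|\zeta_i(s)|$.\footnote{This is a universally measurable function of $W_i$, so its expectation is defined.} Suppose that
\[
\omega_i\le C\ind{V_i>s_0}\;,\qquad\E[\omega_0]=o(p)\;,\qquad\sup_{s\in I}n\,|\E[\zeta_0(s)]|=o(\sqrt k)\;.
\]
Then $k^{-1/2}\ind{\psi\in I}\sum_{i=1}^n\zeta_i(\psi)\convp0$.
\end{proposition}
\begin{proof}
Indices in sums run over $\{1,\dots,n\}$. Put
\[
b(s)=\ind{s\in I}\min\Big\{1,\,k^{-1/2}\Big|\sum_i\zeta_i(s)\Big|\Big\}\;.
\]
We must show that $b(\psi)\convp0$. Define $b_j(s)$ in the same way, but summing only over $|i-j|>2r$. Then $b_j$ depends only on $(X_i)_{|i-j|>r}$, and
\begin{equation}\label{eq:delta}
|b(s)-b_j(s)|\le\delta_j:=k^{-1/2}\sum_{i:\,|i-j|\le2r}\omega_i\le Cr/\sqrt k\;.
\end{equation}

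List the indices in a uniformly random order, independent of $X$, and let $\tau$ be the first one with $V_\tau\in I$. Expressions involving $\tau$ or $1/\kappa$ are set to zero when $\kappa=0$. Say that $j$ \emph{beats} $i$ if $V_j>V_i$, or if $V_j=V_i$ and $j<i$. Let $J$ be the set of indices that beat $\tau$, and let $\rho=|J|$. Exactly one index $i$ is beaten by exactly $k$ others, and it has $V_i=\psi$. Hence
\[
\E[b(V_\tau)\ind{\rho=k}\mid X]=b(\psi)/\kappa\;.
\]
By \eqref{eq:loc}, it is therefore enough to prove that
\begin{equation}\label{eq:goal}
k\,\E[b(V_\tau)\ind{\rho=k}]=o(\sqrt k)\;.
\end{equation}

\paragraph{Step 1: a randomly chosen threshold.}
Lemma~\ref{lem:var}, applied along any sequence of points of $I$, and the assumption on the means give $\sup_s\E[b(s)]\to0$. Replace $b(V_j)$ by $b_j(V_j)$, apply (D), and return from $b_j$ to $b$. By \eqref{eq:delta} this gives
\[
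\sum_j\E[b(V_j)]\le\E[\kappa]\Big\{\sup_s\E[b(s)]+Cr/\sqrt k\Big\}+6n\beta_r=o(\sqrt k)\;.
\]
Thus $\E[b(V_\tau)\mid X]=\kappa^{-1}\sum_jb(V_j)\convp0$. Since $0\le b\le1$, we conclude that $b(V_\tau)\to0$ in $L^2$.

\paragraph{Step 2: leaving out one window.}
For a function $g=g_n:\Z\to[0,1]$ put
\[
\chi_j=\ind{V_j\ge V_\tau}-q(V_\tau)\;,\qquad Z_j=|J\cap[j-r,j+r]|\;,\qquad D(z)=g(\rho-z)-g(\rho)\;.
\]
We claim that
\begin{equation}\label{eq:stein}
\E\Big[b(V_\tau)\sum_j\chi_jD(Z_j)\Big]=o(\sqrt k)\;.
\end{equation}
The terms with $g(\rho)$ contribute at most $\E[b(V_\tau)\Delta]$ in absolute value. This is $o(\sqrt k)$ by Step 1, \eqref{eq:Delta} and the Cauchy--Schwarz inequality.

For the other terms, define $\tau_j$ and $\rho_j$ like $\tau$ and $\rho$, with the same random order, but after deleting the indices in $[j-r,j+r]$. Let
\[
U_j=b_j(V_{\tau_j})\,g(\rho_j)\,\big(\ind{V_j\ge V_{\tau_j}}-q(V_{\tau_j})\big)\;,
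\]
with $U_j=0$ if $\tau_j$ does not exist. If $V_j$ is replaced by an independent copy, $U_j$ has mean zero. So (D), applied given the random order, yields $|\E[U_j]|\le6\beta_r$. Moreover, $\tau_j=\tau$ and $\rho_j=\rho-Z_j$ except for the at most $2r+1$ indices $j$ with $|j-\tau|\le r$. Using \eqref{eq:delta} and $|\chi_j|\le\ind{V_j>s_0}+Cp$, we get
\begin{align*}
\Big|\E\Big[b(V_\tau)\sum_j\chi_j\,g(\rho-Z_j)\Big]\Big|&\le6n\beta_r+2(2r+1)+\sum_j\E[|\chi_j|\delta_j]\\
&\le o(\sqrt k)+\frac n{\sqrt k}\big\{\E[\omega_0L]+Crp\,\E[\omega_0]\big\}\;.
\end{align*}
The expression in braces is $o(p)$ by Lemma~\ref{lem:var}. This proves \eqref{eq:stein}.

\paragraph{Step 3: a counting inequality.}
Take $g(i)=1/(1+(i-k+1)_+)$. For integers $z\ge0$, the function $D$ is nonnegative and nondecreasing, and
\[
D(z)=\min\{z,(\rho-k+1)_+\}\,g(\rho)\,g(\rho-z)\;.
\]
Since $1/g$ is $1$-Lipschitz and at least $1$, we have $g(\rho-2z)\le(1+z)g(\rho-z)$. As $D(0)=0$, it follows that
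\[
D(2z)\le2(1+z)D(z)\le4zD(z)\;.
\]
Given $j$, take whichever of $[j-r,j]$ and $[j,j+r]$ contains more points of $J$, say $z$ points. Then $Z_j\le2z$, and each of these $z$ points $l$ has $Z_l\ge z$. Therefore
\[
D(Z_j)\le4zD(z)\le4\sum_{l\in J:\,|l-j|\le r}D(Z_l)\;,
\]
and summation over $j$ gives $\sum_jD(Z_j)\le4(2r+1)\sum_{l\in J}D(Z_l)$. Now $V_l\ge V_\tau$ for $l\in J$, while $q(V_\tau)\le Cp$ and $rp\to0$. Hence
\[
\sum_j\chi_jD(Z_j)\ge(1-Crp)\sum_{l\in J}D(Z_l)\ge\frac k4\,\ind{\rho=k}\;.
\]
The last inequality holds because, when $\rho=k$, each of the $k$ indices $l\in J$ has $Z_l\ge1$ and so $D(Z_l)=1/2$. Inserting this bound in \eqref{eq:stein} proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:end}
Let $G=H^A-\nu^*(H)e\in\mathcal{F}$. By \eqref{eq:bias-a} and \eqref{eq:bias-b},
\begin{equation}\label{eq:centered}
\sup_{s\in[s_0,t_0]}n\,|\E[G(W_0/s)]|=o(\sqrt k)\;.
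\end{equation}
We have the identity
\begin{equation}\label{eq:decomp}
k\big\{\widehat\xi_n(H^A)-\nu^*(H)\big\}=\sum_{i=1}^nG(W_i)+\sum_{i=1}^n\{G(W_i/\psi)-G(W_i)\}-\nu^*(H)\{k-N(\psi)\}\;.
\end{equation}
By Proposition~\ref{prop:fixed} and \eqref{eq:centered}, the first term divided by $\sqrt k$ converges in distribution to $\mathbb{G}(\overline G)$. By \eqref{eq:bar} this is the limit in \eqref{eq:clt}. In view of \eqref{eq:loc}, it remains to show that for each $M$ the other two terms are $o_\pr(\sqrt k)$ on $\{\psi\in I\}$.

For the second term, apply Proposition~\ref{prop:random} to $\zeta_i(s)=G(W_i/s)-G(W_i)$. The condition on the means follows from \eqref{eq:centered}. Also $\omega_i\le C\ind{V_i>s_-}$, so that
\[
\E[\omega_0]\le C\,\pr(V_0\in I)+p\,\E_n[\omega_0]=o(p)+p\,\E_n[\omega_0]\;.
\]
In the coupling of Section~\ref{sec:cond}, $W_0/s\to Y$ and hence $H(W_0/s)\to H(Y)$, uniformly in $s\in I$. Eventually $e(W_0/s)=1$ and $A(W_0/s)=A(W_0)$ for all $s\in I$, by (b) and the scale invariance of $A^{(0)}$. Thus $\omega_0\to0$ almost surely, and $\E_n[\omega_0]\to0$ by bounded convergence.

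The third term accounts for ties, since $0\le k-N(\psi)\le\sum_{i=1}^n\ind{V_i=\psi}$. Apply Proposition~\ref{prop:random} to $\zeta_i(s)=\ind{V_i=s}$, for which $\omega_i=\ind{V_i\in I}$. The condition on the means holds because, by \eqref{eq:bias-a}, the jumps of $s\mapsto n\pr(V_0>s)$ on $I$ are uniformly $o(\sqrt k)$. This completes the proof of \eqref{eq:clt}.

Finally, Lemma~\ref{lem:cov} and \eqref{eq:bias-b} at $s=1$ give $\nu^*(H)=\nu^*(H\ind{x^*>1})<\infty$. If $H\ge0$, this forces $H=H\ind{x^*>1}$ almost everywhere with respect to $\nu^*$. The same equality is trivial if $H$ vanishes on $\{x^*\le1\}$. In both cases the limit is $\mathbb{G}(H-\nu^*(H)\mathcal{E})$. \qed

\end{document}
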